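# Learning exactly truthful auctions takes doubly exponentially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $n\ge2$ of independent additive bidders and $m$ items, we show that $\exp\exp(m^{\Theta(1)})$ samples are necessary and sufficient to learn a nearly revenue-optimal auction in which truthful bidding is exactly a dominant strategy. A double exponential also describes how small the incentive to lie must be before it stops affecting the optimal revenue.

## 1 Introduction

A seller who knows the bidders' distributions only through samples faces a learning problem [7]: she must compete with the best of all truthful auctions. Gonczarowski and Weinberg [10] solved a relaxed version of this problem for several items, and Brustle, Cai and Daskalakis [2] extended the solution to correlated items. With several bidders and several items, their auctions are in general only approximately truthful.

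Under Bayesian incentive constraints and independent bidders, a violation of size $\delta$ can be removed at a cost of order $\sqrt\delta$ in revenue [8, 14, 4]. For dominant strategies, [10] asks how much revenue exactness costs and how many samples it requires (Open Problems 2 and 3). The best lower bound on the number of samples that we know of is singly exponential in $m$ [9]. It holds already for one bidder, and it is caused by correlation between the items rather than by exactness.

We answer both questions for independent bidders with arbitrary bounded additive valuations. In both cases the answer is doubly exponential. The main work is in the lower bound. We force a nearly optimal auction to test whether two labels, written in the two bids, are equal. Exact truthfulness then extends the test, round by round, to geometrically longer labels written in ever lower digits. For the matching upper bound we learn look-up tables at a hierarchy of precisions and show that their average is uniformly close to an exactly truthful auction.

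Section 2 defines the problem and states the lower and upper bounds, Theorems 1 and 2. They are proved in Sections 3 and 4.

## 2 Main results

There are $n$ bidders and $m$ items. Bidder $i$ has a *valuation* $v_i\in[0,1]^m$. We write $v=(v_1,\dots,v_n)$, and $v_{-i}$ for the valuations of the other bidders.

An *auction* consists of Borel maps $x_i(v)\in[0,1]^m$, the probabilities of receiving the items, and $p_i(v)$, the expected payments, such that
$$\sum_i x_i(v)\le\mathbf 1,\qquad 0\le p_i(v)\le v_i\cdot x_i(v).$$
Inequalities between vectors are coordinatewise. The utility of bidder $i$ is $u_i(v):=v_i\cdot x_i(v)-p_i(v)$. The auction is *$\delta$-truthful* if
$$v_i\cdot x_i(b,v_{-i})-p_i(b,v_{-i})\le u_i(v)+\delta$$
for all $i$, $v$ and $b\in[0,1]^m$. It is *truthful* if this holds with $\delta=0$.

The letter $D$ always denotes a product $D_1\times\dots\times D_n$ of distributions on $[0,1]^m$. The *revenue* of an auction is $\mathbb E_D\sum_ip_i$, and $\mathrm{OPT}_\delta(D)$ is the supremum of the revenues of $\delta$-truthful auctions.

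**Learning protocol**

> Nature chooses $D$ and keeps it secret.
> Seller observes $N$ independent draws from $D$.
> Seller, possibly using randomization, announces an auction.
> Seller wins if the auction is truthful and its revenue is at least $\mathrm{OPT}_0(D)-\epsilon$.

The *sample complexity* $N(n,m,\epsilon)$ is the least $N$ for which Seller has a strategy that wins with probability at least $2/3$ for every $D$.

### The cost of exact truthfulness: lower bounds

**Theorem 1.** *There are constants $c,C>0$ with the following property. Let $n\ge2$, $m\ge C$, $\epsilon:=m^{-C}$ and $Q:=\exp\exp(cm^{1/4})$. Then $N(n,m,\epsilon)\ge Q$, and for some $D$*
$$\mathrm{OPT}_{1/Q}(D)\ge \mathrm{OPT}_0(D)+\epsilon .$$

The second exponential is due to exactness. If the incentive and participation constraints may be violated by $\epsilon$, one of the tables of Section 4 can serve as the auction, and $(2m/\epsilon)^{O(nm)}$ samples suffice. The second statement of the theorem rules out any conversion of $\delta$-truthful into truthful auctions with loss $\mathrm{poly}(n,m)\,\delta^{a}$, or even $\mathrm{poly}(n,m)\ln^{-a}(1/\delta)$, for a constant $a>0$.

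### The cost of exact truthfulness: upper bounds

**Theorem 2.** *There is a constant $C$ with the following property. Let $n,m\ge1$, $\epsilon\in(0,1]$ and $Q:=\exp\exp(Cn^2m^2\epsilon^{-2}\ln(2m))$. Then $N(n,m,\epsilon)\le Q$, and for every $D$*
$$\mathrm{OPT}_{1/Q}(D)\le \mathrm{OPT}_0(D)+\epsilon .$$

Replacing each item by $k$ copies of equal value is equivalent to multiplying all values by $k$. Hence $N(n,km,1)\ge N(n,m,1/k)$. Adding worthless items cannot decrease $N$. For all fixed $n\ge2$ and $\epsilon\in(0,1]$, the two theorems therefore give
$$N(n,m,\epsilon)=\exp\exp\bigl(m^{\Theta(1)}\bigr).$$

**Remark.** Independence across bidders is the generality in which the Bayesian conversion holds ([10], Theorem 2). The learning model of [10] also makes each bidder's item values independent. Theorem 2 covers that case, but Theorem 1 uses correlated items and does not decide it.

## 3 Proof of Theorem 1

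We first show that near-optimal revenue can impose prescribed linear constraints on the allocation, even at profiles of negligible probability. We then choose constraints that cannot be met without knowing a very long string of bits. It suffices to consider $n=2$, since further bidders can be given zero values.

### Systems of demands

A *system* consists of a finite set $W$ of *goods* and disjoint finite sets $\mathcal R_1,\mathcal R_2$ of *demands* of players 1 and 2. A demand $r$ is an inequality $g_r\cdot y\ge1$, where $g_r\in[0,1]^W$ and $\|g_r\|_1\ge1$. A *type* of player $i$ is a pair $\tau=(\xi,A)$, where $\xi\in[0,1]^W$ gives her values and $A\subseteq\mathcal R_i$ is her set of *active* demands.

Let $\pi_1,\pi_2$ be distributions of types with finite supports $T_1,T_2$. For functions $y_i:T_1\times T_2\to[0,2]^W$ and $U_i:T_1\times T_2\to\mathbb R$, consider the conditions
$$y_1+y_2\le(1+\Delta)\mathbf 1,\qquad g_r\cdot y_i\ge1-\Delta\ \text{ for each active demand $r$ of player $i$},\tag{1}$$
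$$U_i(\tau')\ge U_i(\tau)+(\xi'-\xi)\cdot y_i(\tau)-\delta .\tag{2}$$
In (2), $\tau=(\xi,A)$ and $\tau'=(\xi',A')$ range over $T_i$. The opponent's type is fixed and omitted from the notation.

- A *$\delta$-solution* satisfies (1) with $\Delta=0$, satisfies (2), and has $0\le U_i(\tau)\le\xi\cdot y_i(\tau)$.
- A *$\vartheta$-relaxed solution* satisfies (1) with $\Delta=\Delta_1(\tau_1)+\Delta_2(\tau_2)$, for some $\Delta_i\ge0$ with $\mathbb E_{\pi_i}\Delta_i\le\vartheta$. It satisfies (2) with $\delta=0$ when $A=A'$, and with $\delta=\vartheta$ otherwise.

**Lemma 1.** *Fix a system and $\vartheta\in(0,1)$. Put*
$$\mu:=|W|+|\mathcal R_1|+|\mathcal R_2|+4,\qquad \kappa:=\frac{\vartheta^3}{4000\mu^4},\qquad \epsilon:=\tfrac54\kappa^2 .$$
*For a set of at most $3\mu$ items there are distributions $D_1^0,D_2^0$ of valuations, and maps $\tau\mapsto v(\tau)$ from types to valuations, with the following property. Given $\pi_1,\pi_2$, let $D_i:=(1-\kappa)D_i^0+\kappa\,v(\pi_i)$. Then there is a number $\Phi$ such that:*

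*(a) if a $\delta$-solution exists, then $\mathrm{OPT}_\delta(D)\ge\Phi-\epsilon$;*

*(b) every truthful auction with revenue at least $\Phi-2\epsilon$ yields a $\vartheta$-relaxed solution, whose $y_i$ are computed from the auction by a formula that does not involve $\pi_1,\pi_2$.*

**Proof.** We use values in $[0,4\mu]$ and divide them by $4\mu$ at the end. In these units $\epsilon$ becomes $5\mu\kappa^2$. Put
$$\sigma:=\frac{\vartheta}{20\mu},\qquad\rho:=\frac{\vartheta\sigma}{2\mu},\qquad\lambda:=\frac{\rho}{4\mu},\qquad\text{so that }\ \kappa=\frac{\lambda\vartheta}{25\mu}.$$

*The valuations.* Add two goods $o_1,o_2$, and give player $i$ the always active demand $y(o_i)\ge1$. Let $W'$ be the resulting set of goods and $\mathcal R'$ the set of all demands. For a type $(\xi,A)$ of player $i$, include the new demand in $A$. Define $\zeta\in\mathbb R^{W'}$ to be $\sigma\xi$ on $W$, $\sigma(|W|-\|\xi\|_1)$ on $o_i$, and $0$ on the other new good. Thus $\zeta\ge0$, and $\|\zeta\|_1=\sigma|W|$ for all types.

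The items are the goods in $W'$, a *trigger* $Z_r$ and two *badges* $H_{1,r},H_{2,r}$ for each $r\in\mathcal R'$, and a *ticket* for each bidder. We write $\mathbf e(\cdot)$ for unit vectors.

Let $c_i$ equal $2+\rho$ on the triggers of bidder $i$'s demands. Let it equal $2$ on the other triggers, on $W'$ and on her ticket, and $0$ elsewhere. Put $d_{i,r}:=g_r+\mathbf e(Z_r)$ if $r$ is her demand, and $d_{i,r}:=\mathbf e(Z_r)$ otherwise. She has three kinds of valuations:

- *rare* valuations $v(\tau):=c_i+\zeta-2\rho\sum_{r\in A}\mathbf e(Z_r)$, of total probability $\kappa$;
- *witnesses* $w_{i,r}:=c_i-d_{i,r}+4\mu\,\mathbf e(H_{i,r})$, $r\in\mathcal R'$, of probability $\lambda$ each;
- the *base* $b_i$, obtained from $c_i$ by lowering the values of $W'$ to $0$ and that of her ticket to $1$.

The base has the remaining probability $\beta\ge1-\rho/4$.

*The revenue.* We use virtual values in the manner of [3]. Let $\hat b_i:=b_i-\mathbb E(v_i-b_i)/\beta$, and let $\hat v_i:=v_i$ for $v_i\ne b_i$. The vector $\hat b_i$ is negative on $W'$, positive on her ticket, and equal to $-4\mu\lambda/\beta$ on her badges. On each trigger it exceeds $b_i$ by an amount in $[0,\rho/2]$.

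For any auction and a fixed bid of the opponent, put
$$x_i^0:=x_i(b_i),\qquad S_i(v_i):=u_i(v_i)-u_i(b_i)-(v_i-b_i)\cdot x_i^0 .$$
The gain of $v_i$ from reporting $v_i'$ is
$$S_i(v_i')+(v_i-v_i')\cdot\bigl(x_i(v_i')-x_i^0\bigr)-S_i(v_i).\tag{3}$$
Let $\Phi:=\mathbb E\sum_j\max(0,\hat v_{1j},\hat v_{2j})$. Substituting $p_i=v_i\cdot x_i-u_i$ shows that the revenue is $\Phi-\mathbb E\,\mathrm{def}$, where
$$\mathrm{def}:=\sum_j\Bigl(\max(0,\hat v_{1j},\hat v_{2j})-\sum_i\hat v_{ij}x_{ij}\Bigr)+\sum_i\bigl(S_i(v_i)+u_i(b_i)\bigr).\tag{4}$$
For a truthful auction all the terms in (4) are non-negative.

*Part (a).* Let $(y_i,U_i)$ be a $\delta$-solution. We define the auction on the support of $D$, always with $u_i(b_i)=0$.

If at most one bid is rare, give each item to a bidder with the largest virtual value, provided that value is positive. Break ties on $W'$ in favor of a rare bid, and set $S_i:=0$.

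If both bids are rare, give bidder $i$ her ticket, $o_i$ and the bundle $y_i$. Give $Z_r$ to the owner of $r$ if $r$ is inactive, and to her opponent if it is active. Set $S_i:=\sigma U_i+\zeta(o_i)$.

The bundle $x_i^0$ consists of the ticket and some triggers. So for $v_i\neq b_i$ we have $(v_i-b_i)\cdot x_i^0\in[0,1]$. Also $S_i\in[0,1]$ and $v_i\cdot x_i\ge2$, and therefore $0\le p_i\le v_i\cdot x_i$.

We check that (3) is at most $\delta$. This is clear for $v_i'=b_i$. If $v'_i\ne v_i$ is a witness, its badge contributes $-4\mu$ to (3), and the other items contribute at most $3(\mu+1)\le4\mu$.

Now let $v_i'$ be rare, with vector $\zeta'$. Against every bid of the opponent,
$$x_i(v_i')-x_i^0=z-\sum_{r\in A''}\mathbf e(Z_r),$$
where $z\in[0,1]^{W'}$ and $A''$ is a set of demands active for $v'_i$. Moreover, $g_r\cdot z\ge1$ for $r\in A''$, and $S_i(v_i')\le\zeta'\cdot z$. If the opponent is not rare, then $z=\mathbf 1$.

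Suppose first that $v_i$ is not rare. On the goods and triggers, $v_i=c_i-d$, where $d$ is either $2\cdot\mathbf 1_{W'}$ or some $d_{i,r}$. We have
$$d\cdot(x_i(v'_i)-x_i^0)\ge0,\qquad (c_i-v_i')\cdot(x_i(v'_i)-x_i^0)\le-\zeta'\cdot z,$$
so (3) is non-positive.

Suppose next that $v_i$ is rare. The triggers contribute at most $0$ to (3). The remaining terms add up to $0$ if the opponent is not rare, because $\|\zeta\|_1=\|\zeta'\|_1$. By (2), they add up to at most $\sigma\delta$ if she is rare.

We extend the auction off the support in the usual way (cf. [11]). A bidder whose opponent bids outside the support gets nothing and pays nothing. A bidder who alone bids outside the support takes the best of the options available against the opponent's bid, including the empty one. The extension is $\delta$-truthful.

Finally, (4) vanishes unless both bids are rare, and then it is at most $3(\mu+2)+2\le5\mu$. This proves (a).

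*Part (b).* Now $\mathbb E\,\mathrm{def}\le10\mu\kappa^2$. For a type $\tau$ of the opponent of $i$, put
$$\Gamma(\tau):=\frac\beta\lambda\,\mathrm{def}(b_i,v(\tau))+\sum_r\mathrm{def}(w_{i,r},v(\tau)).$$
Then $\mathbb E\,\Gamma\le10\mu\kappa/\lambda=0.4\,\vartheta$.

Fix $\tau$, and let $r$ be either a demand of $i$ or a demand active for $\tau$. On $Z_r$ the virtual value $\hat b_i$ exceeds the opponent's value by at least $\rho$. Since $\beta\rho\ge\lambda$, the terms of (4) give
$$S_i(w_{i,r})+4\mu\,x_i^0(H_{i,r})+1-x_i^0(Z_r)\le\Gamma(\tau).$$
The witness $w_{i,r}$ does not gain by reporting a rare $v_i$. By (3), $S_i(v_i)\ge0$ and $\|v_i-c_i\|_1\le\vartheta/10$,
$$d_{i,r}\cdot x_i(v_i)\ge d_{i,r}\cdot x_i^0-S_i(w_{i,r})-4\mu\,x_i^0(H_{i,r})-\frac\vartheta{10}\ge1-\Gamma(\tau)-\frac\vartheta{10}.$$

Consider a profile of rare bids at which the demand $r$ of bidder $i$ is active. Add the last inequality over the two bidders and use $x_1(Z_r)+x_2(Z_r)\le1$. With $\Delta_i:=2\Gamma+\vartheta/5$, we obtain $g_r\cdot x_i\ge1-\Delta/2$. In particular, $x_i(o_i)\ge1-\Delta/2$. Put
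$$y_i:=x_i|_W+(1-x_i(o_i))\mathbf 1,\qquad U_i:=u_i/\sigma+\|\xi\|_1 .$$
Then (1) holds. Truthfulness gives (2): the triggers contribute nothing when $A=A'$, and at most $2\rho\mu/\sigma=\vartheta$ otherwise. ∎

### A hard system

*Labels.* Fix $L\ge1$ and a prime $q$ with $100L\le q\le200L$. Let $M_0$ be the least power of 2 with $M_0\ge4q^2$, and let $M_{t+1}$ be the largest power of 2 with $M_{t+1}\le M_t^{5/4}$. Since $\log_2M_0\ge16$, induction gives
$$\log_2M_t\ge16\cdot1.2^t.\tag{5}$$
Let $J:=\mathbb F_q^2$, and enumerate the non-vertical lines of this plane as $\Lambda_j$, $j\in J$. Write $[M]:=\{1,\dots,M\}$.

A *symbol* of level $t$ is a pair $(j,\theta)\in J\times[M_t]$. A *label* of level $t\ge1$ is a triple $\ell=(j,\theta,a)$, where $(j,\theta)$ is such a symbol and $a\in[M_t^{28}]$. Its *position* is
$$\mathrm{pos}(\ell):=aM_t^2+\iota(j,\theta),$$
where $\iota$ is a fixed injection into $[M_t^2-1]$.

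The *word* $C(\ell)$ of this label is a set of symbols of level $t-1$, one symbol $(l,\cdot)$ for each $l\in\Lambda_j$. We choose the words so that
$$|C(\ell)\cap C(\ell')|\le36\quad\text{for }\ell\ne\ell'.\tag{6}$$
A Reed–Solomon code [12] achieves this. Assign distinct polynomials of degree at most 36 over the field of order $M_{t-1}$ to the $M_t^{29}\le M_{t-1}^{37}$ pairs $(\theta,a)$. Evaluate them at $q$ distinct points indexed by $\Lambda_j$. Labels with different $j$ share at most one symbol.

*Histories.* Fix distinct $j^0,j^1\in J$ and a *secret* $f:[M_L]\to\{0,1\}$. A random *history* is generated backwards. Draw $\theta_L$ uniformly from $[M_L]$, and put
$$j_L:=j^{f(\theta_L)},\qquad C_L:=\{(j^0,\theta_L),(j^1,\theta_L)\}.$$
For $t=L,\dots,1$, draw $a_t$ uniformly from $[M_t^{28}]$, put $\ell_t:=(j_t,\theta_t,a_t)$ and $C_{t-1}:=C(\ell_t)$, and draw $(j_{t-1},\theta_{t-1})$ uniformly from $C_{t-1}$.

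*Goods and demands.* There are rounds $t=0,\dots,L$. Player 1 is the *leader* of the odd rounds and player 2 of the even rounds. The other player is the *follower*.

Round 0 has goods $G_{0,j}$ for $j\in J$, and $P_s$ for the symbols $s=(j,\theta)$ of level 0. Each round $t\ge1$ has goods $B_{t,j},F_{t,j},G_{t,j}$ and *pointer* goods $X_t,Y^1_{t,j},Y^2_{t,j}$, for $j\in J$. The demands are as follows.

| | Owner | Demand |
|---|---|---|
| R0 | follower of round 0 | $y(P_s)\ge1$ |
| R0 | leader of round 0 | $y(P_s)+y(G_{0,j})\ge1$, where $s=(j,\theta)$ |
| R1 | leader of round $t\ge1$ | $y(B_{t,j})+\frac1{q-36}\sum_{l\in\Lambda_j}y(G_{t-1,l})\ge1$ |
| R2 | follower of round $t\ge1$ | $y(B_{t,j})+y(F_{t,j})\ge1$ |
| R3 | leader of round $t\ge1$ | $y(F_{t,j})+y(G_{t,j})\ge1$ |
| R4 | follower of round $L$ | $y(G_{L,j^0})+y(G_{L,j^1})\ge1$ |

The system does not depend on $f$, and $\mu=O(L^4)$.

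*Types.* A history determines a pair of types at each *stage* $0,\dots,3L$. Put
$$h^B_t:=M_t^{-31},\qquad h^F_t:=M_t^{-42},\qquad h^G_t:=M_t^{-56}.$$
For each level $t$, each player has a *register*, which either contains $C_t$ or is empty.

The register of level 0 is stored in the active set: her demand R0 for $s$ is active exactly when $s$ is in the register. All other demands are always active.

The register of level $t\ge1$ is stored in the values. Player $i$ values $Y^i_{t,j}$ at $2h\theta$ if the register contains $(j,\theta)$, and at $0$ if it contains no symbol $(j,\cdot)$. Here $h=h^G_t$ for the leader of round $t$ and $h=h_t^F$ for its follower.

At stage 0 all registers are full. For each $t\ge1$, the leader of round $t$ values $X_t$ at $2h_t^B\,\mathrm{pos}(\ell_t)$. For $j\ne j_t$, she values $B_{t,j}$ at $h_t^B$ and $G_{t,j}$ at $h_t^G$, and the follower values $F_{t,j}$ at $h_t^F$. All other values are zero.

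The rounds $t=1,\dots,L$ then make three moves each, and every move produces the next stage:

1. The leader raises her value of $B_{t,j_t}$ to $h^B_t$ and empties her register of level $t-1$.
2. The follower raises her value of $F_{t,j_t}$ to $h^F_t$ and empties her register of level $t-1$.
3. The leader raises her value of $G_{t,j_t}$ to $h^G_t$ and lowers her value of $X_t$ to $2h_t^Ba_tM_t^2$.

All values lie in $[0,1]$. Let $\pi_i^f$ be the law of player $i$'s type at a uniformly random stage of a random history. In the auction the two types are drawn independently. A common history is used only in the analysis.

**Lemma 2.** *For every $f$, the pair $(\pi_1^f,\pi_2^f)$ has a $0$-solution. Let $\bar\pi_i$ be the average of $\pi_i^f$ over the two constant secrets. Then $(\bar\pi_1,\bar\pi_2)$ has an $M_L^{-42}$-solution.*

**Proof.** Take two types, from arbitrary histories and stages. Call a symbol $(j,\theta)$ of level $t$ *shared* if it is in both registers of that level. For $t=L$, require also that $j=j^{f(\theta)}$. Allocate the goods as follows.

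- $P_s$ goes to the follower of round 0 if $s$ is in her register.
- $G_{t,j}$ goes to the leader, and (for $t\ge1$) $F_{t,j}$ to the follower, if a symbol $(j,\cdot)$ of level $t$ is shared.
- $B_{t,j}$ goes to the leader if there is a label $\ell=(j,\cdot,\cdot)$ such that the follower's register of level $t-1$ is $C(\ell)$ and the leader values $X_t$ at $2h_t^B\,\mathrm{pos}(\ell)$.

When the condition fails, the good goes to the other player.

The demands R0 and R3 hold by definition. R4 holds because at most one symbol of level $L$ is shared.

For R1, suppose the leader of round $t$ receives fewer than $q-36$ of the goods $G_{t-1,l}$, $l\in\Lambda_j$. Then at least 37 symbols $(l,\cdot)$ with $l\in\Lambda_j$ are shared. By (6), both registers of level $t-1$ contain the same word $C(\ell)$. The first component of $\ell$ is $j$, since two distinct lines meet at most once. The leader has not yet moved in round $t$, so her value of $X_t$ is $2h_t^B\,\mathrm{pos}(\ell)$, and she receives $B_{t,j}$.

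For R2, suppose the leader receives $B_{t,j}$ on account of $\ell=(j,\theta,a)$. Then both histories have $\ell_t=\ell$, and neither player has finished round $t$. So $(j,\theta)$ is shared, and the follower receives $F_{t,j}$.

To obtain (2) we make the allocation a subgradient of a convex function, as in [13]. Fix the opponent's type. The goods that the player can value positively split into blocks, each containing one pointer. For the leader of round $t$ the blocks are $\{X_t\}\cup\{B_{t,j}:j\in J\}$ and the pairs $\{Y^i_{t,j},G_{t,j}\}$. For its follower they are the pairs $\{Y^i_{t,j},F_{t,j}\}$.

In some blocks she receives nothing, whatever her type, and we leave the pointer unallocated. In each other block, the opponent's type determines one good $g$ and a number $z^*$. She receives $g$ exactly when her value $z$ of the pointer equals $z^*$. With the appropriate $h\in\{h_t^B,h_t^F,h_t^G\}$, we have $0\le\xi(g)\le h$, and $|z-z^*|\ge2h$ whenever $z\ne z^*$.

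Give her the amount $0$, $\frac12$ or $1$ of the pointer according as $z<z^*$, $z=z^*$ or $z>z^*$. Her allocation in the block is then a subgradient of
$$\max\bigl(\xi(g),\tfrac12|z-z^*|\bigr)+\tfrac12(z-z^*).$$
This function is convex, non-decreasing and zero at the origin. Let $U_i$ be the sum of these functions over the blocks. Then (2) holds with $\delta=0$, and $0\le U_i\le\xi\cdot y_i$.

For $\bar\pi_i$ we change only the last round. Give $F_{L,j}$ to the follower and $G_{L,j}$ to the leader exactly when $B_{L,j}$ goes to the leader. This happens for at most one $j$, so all demands hold. Leave the pointers $Y^i_{L,j}$ unallocated and omit their blocks from $U_i$. The error in (2) is at most $h_L^F=M_L^{-42}$. ∎

The types at the last stage depend only on $\theta_L,a_1,\dots,a_L$, and not on $f$. Given the $y_i$, let $y$ be the allocation of the follower of round $L$ at this stage, and put
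$$\chi(\theta):=\mathbb E\bigl[y(G_{L,j^0})-y(G_{L,j^1})\mid\theta_L=\theta\bigr]\in[-2,2].$$
The next lemma says that $\chi$ reveals most of the secret.

**Lemma 3.** *Let $\vartheta:=\frac12M_1^{-43}$. Every $2\vartheta$-relaxed solution for $(\pi_1^f,\pi_2^f)$ satisfies*
$$\frac1{M_L}\sum_{\theta}(2f(\theta)-1)\,\chi(\theta)\ge0.9.\tag{7}$$

**Proof.** Evaluate the solution along one random history, and put $\gamma:=1/M_0$. At each stage $\mathbb E\Delta\le4(3L+1)\vartheta\le\gamma$. Let $1-\omega_t$ be the expected amount of $G_{t,j_t}$ held by the leader of round $t$ at stage $3t$. The two demands R0 and (1) give $\omega_0\le3\gamma$. We now follow round $t\ge1$.

The types at stage $3t-3$ are functions of $\ell_t,\dots,\ell_L$ and $a_1,\dots,a_{t-1}$. Given these, $j_{t-1}$ is uniform on $\Lambda_{j_t}$. By (1) and R1, the new leader's allocation at this stage satisfies
$$\mathbb E\,y(B_{t,j_t})\ge1-\gamma-\frac q{q-36}(\omega_{t-1}+\gamma).\tag{8}$$

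*Moves 1 and 2.* For $t\ge2$, the register values erased in move 1 have $\ell_1$ norm at most
$$2qM_{t-1}h^F_{t-1}\le M_{t-1}^{-40}\le h_t^B/M_t .$$
Those erased in move 2 have norm at most
$$2qM_{t-1}h^G_{t-1}\le M_{t-1}^{-54}\le h_t^F/M_t .$$
Adding (2) in the two directions gives $(\xi'-\xi)\cdot(y'-y)\ge-2\delta$. So the mover's amount of the good whose value she raises drops by at most $2/M_t\le2\gamma$. For $t=1$ no values are erased, and the same bound follows from $\delta\le2\vartheta=h_1^F/M_1$.

After move 1, the follower's amount of $F_{t,j_t}$ is at least the leader's amount of $B_{t,j_t}$ minus $2\Delta$, by (1) and R2. After move 2, the leader's amount of $G_{t,j_t}$ is at least the follower's amount of $F_{t,j_t}$ minus $2\Delta$, by (1) and R3.

*Move 3.* Write $M:=M_t$ and $k:=M^{28}$. Condition on $\ell_{t+1},\dots,\ell_L$, on $(j_t,\theta_t)$ and on $a_1,\dots,a_{t-1}$. Both registers of level $t-1$ are now empty, so the follower's type is fixed. The leader's types $\tau_a$ and $\tau_a'$, before and after the move, depend on the uniform $a=a_t\in[k]$ only through her value of $X_t$. They all have the same active set.

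Let $\alpha:=\iota(j_t,\theta_t)/M^2$, and write $y(\tau)$ for her amount of $G_{t,j_t}$. In the following convex combinations of (2), the terms containing $X_t$ cancel:
$$(1-\alpha)U(\tau_a')+\alpha U(\tau_{a+1}')\ge U(\tau_a)+h^G_t\,y(\tau_a),\qquad 1\le a<k,$$
$$\alpha U(\tau_{a-1})+(1-\alpha)U(\tau_a)\ge U(\tau_a')-h^G_t\,y(\tau_a'),\qquad 1<a\le k.$$
The sum of all these inequalities telescopes to
$$h^G_t\Bigl(\sum_{a<k}y(\tau_a)-\sum_{a>1}y(\tau_a')\Bigr)\le(1-\alpha)\bigl(U(\tau_1')-U(\tau_1)+U(\tau_k)-U(\tau_k')\bigr).$$
By (2), $|U(\tau_a)-U(\tau_a')|\le2(2M^2h_t^B+h_t^G)$. The expected amount of $G_{t,j_t}$ therefore drops by at most $(8M^{27}+6)/M^{28}\le9\gamma$.

Combining these estimates with (8) gives
$$\omega_t\le\frac q{q-36}\,\omega_{t-1}+20\gamma .$$
Since $(q/(q-36))^L<2$, we obtain $\omega_L\le46L\gamma<0.01$. At the last stage the follower's expected amount of $G_{L,j_L}$ is at most $\omega_L+\gamma$. By R4, the left-hand side of (7) is at least $1-2\omega_L-3\gamma\ge0.9$. ∎

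**Remark.** The code is what keeps the error small. Testing a long label by a conjunction of two tests would double the error in each round, and the construction would give only a single exponential. In (8) the errors are averaged instead.

### Completing the proof

Apply Lemma 1 to this system, with $\vartheta$ as in Lemma 3. It uses $O(L^4)$ items, and $1/\epsilon$ is bounded by a polynomial in $L$.

Let Nature choose $f$ uniformly at random and use the distribution built from $(\pi_1^f,\pi_2^f)$. By Lemmas 2 and 1(a), a winning auction has revenue at least $\Phi-2\epsilon$. By Lemmas 1(b) and 3, the function $\chi$ computed from it satisfies (7).

On the other hand, $N$ samples can be generated by reading $f$ at no more than $2N$ points, chosen independently of $f$. Suppose $N\le M_L/100$. These points contribute at most $0.04$ to the left-hand side of (7). Given the data used to generate the samples and Seller's randomness, the other terms are independent and have mean zero, and their total variance is at most $4/M_L$. By Chebyshev's inequality, (7) has probability less than $1/3$. Hence Seller needs more than $M_L/100$ samples.

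Next let $D$ be built from $(\bar\pi_1,\bar\pi_2)$, and put $\delta:=M_L^{-42}$. By Lemmas 2 and 1(a), $\mathrm{OPT}_\delta(D)\ge\Phi-\epsilon$. A truthful auction with revenue at least $\Phi-2\epsilon$ would give a $2\vartheta$-relaxed solution for both constant secrets, with the same $\chi$. This contradicts (7). So $\mathrm{OPT}_0(D)\le\Phi-2\epsilon$.

Given a large $m$, take $L$ to be the integer part of a small constant times $m^{1/4}$, and pad with worthless items. Theorem 1 now follows from (5).

## 4 Proof of Theorem 2

We replace a possibly discontinuous strategy by look-up tables on a hierarchy of quantized inputs, as in [15]. The passage to one table uses the resampling argument of [10, 2].

Let $1/\delta$ be an integer. Let $\phi_\delta$ round each coordinate, independently and without bias, to an adjacent multiple of $\delta$. Assign to each grid profile a feasible allocation and payments $p_i\ge0$ with $\sum_ip_i\le m$. Extend these to all $v$ by taking the expectation at $\phi_\delta(v)$.

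We call the result a *$\delta$-table* if it satisfies the inequalities of $3m\delta$-truthfulness and $p_i(0,v_{-i})\le3m\delta$. The $\delta$-tables form a compact set. Each of them is continuous and satisfies
$$\|x_i(b,v_{-i})-x_i(b',v_{-i})\|_\infty\le\|b-b'\|_1/\delta.\tag{9}$$

**Lemma 4.** *For every $D$ and every $m\delta$-truthful auction there is a $\delta$-table with the same revenue.*

**Proof.** At a grid profile $g$, draw independent $s_i$ from $D_i$ conditioned on $\phi_\delta(s_i)=g_i$. If that event is null, put $s_i:=g_i$. Enter in the table the expected outcome of the auction at $s$.

When $v\sim D$ and $g=\phi_\delta(v)$, we have $s\sim D$, so the revenue is preserved. A bidder's report affects only her own $s_i$, and $\|s_i-v_i\|_\infty\le2\delta$ when she is truthful. Her gain from lying is thus at most $m\delta+2m\delta$. At the bid $0$ she pays at most $m\delta$. ∎

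Fix $\eta\in(0,1)$, and put
$$K:=\lceil2\eta^{-2}\ln(2m)\rceil,\qquad\delta_1:=1/\lceil24m^2\eta^{-4}\rceil,\qquad\delta_{k+1}:=\delta_k^3 .$$

**Lemma 5.** *Given a $\delta_k$-table for each $k=1,\dots,K$, there is a truthful auction whose total payment at every profile is at least the average total payment of the tables minus $12nm\eta$.*

Letting bidders best-respond to one table may oversell the items. We therefore use small surcharges to make their choices in the finer tables cancel the excess from the coarser ones. The surcharges come from the exponential-weights form of Blackwell's approachability strategy ([1]; [5], Chapters 2 and 7).

**Proof.** Fix a bidder and the other bids. Write $v$ for her valuation, and $x_k(b),p_k(b)$ for her outcome in table $k$ at the bid $b$. Put $\alpha_k:=3m\delta_k/\eta$. Then table $k$ is $\eta\alpha_k$-truthful, and
$$\alpha_1\le\frac\eta3,\qquad4\alpha_{k+1}\le\eta\alpha_k,\qquad\alpha_{k+1}\le\frac{\eta^3\delta_k^2}{8m}.\tag{10}$$

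An *option* is a sequence $(b_1,z_1,\dots,b_K,z_K)$ of points of $[0,1]^m$. For an option define
$$S_k:=\sum_{l\le k}\bigl(x_l(b_l)-x_l(z_l)\bigr),\qquad w_k:=\nabla\Psi(S_{k-1}),\qquad\Psi(S):=\frac1\eta\ln\sum_{j=1}^m2\cosh(\eta S_j).$$
Note that $\|w_k\|_1\le1$. The option has allocation and price
$$X:=\frac1K\sum_k\bigl(x_k(b_k)+\eta z_k\bigr),\qquad P:=\frac1K\sum_k\Bigl(p_k(b_k)+\alpha_k\,w_k\cdot x_k(b_k)+\frac\eta2\|z_k\|_2^2\Bigr).$$

Give the bidder the lexicographically least option maximizing $v\cdot X-P$. This is a Borel choice, by continuity and compactness. Charge her $P-\min P$, where the minimum is over all options. Her menu does not depend on her own bid and contains a free option. So the rule is truthful, and both her payment and her utility are non-negative.

Up to a constant, $K(v\cdot X-P)$ equals
$$\sum_k\Bigl(v\cdot x_k(b_k)-p_k(b_k)-\alpha_k\,w_k\cdot x_k(b_k)-\frac\eta2\|z_k-v\|_2^2\Bigr).$$
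Changing $b_k$ or $z_k$ leaves $w_k$ and the earlier terms unchanged. It changes the later terms by at most $2\sum_{l>k}\alpha_l\le4\alpha_{k+1}$.

Compare the chosen option with the one in which $z_k$ is replaced by $v$. We get $\frac\eta2\|z_k-v\|_2^2\le4\alpha_{k+1}$, and so, by (9) and (10),
$$\|x_k(z_k)-x_k(v)\|_\infty\le\eta.\tag{11}$$
Replacing $b_k$ by $v$ instead gives
$$\alpha_k\,w_k\cdot\bigl(x_k(b_k)-x_k(v)\bigr)\le\eta\alpha_k+4\alpha_{k+1}\le2\eta\alpha_k .$$
Therefore $w_k\cdot(S_k-S_{k-1})\le3\eta$.

Since $\|S_k-S_{k-1}\|_\infty\le1$, Hoeffding's lemma gives $\Psi(S_k)\le\Psi(S_{k-1})+3\eta+\eta/2$. Thus
$$\|S_K\|_\infty\le\Psi(S_K)\le\frac{\ln(2m)}\eta+3.5K\eta\le4K\eta .$$
Together with (11), this yields
$$\Bigl\|\frac1K\sum_k\bigl(x_k(b_k)-x_k(v)\bigr)\Bigr\|_\infty\le5\eta.\tag{12}$$
Hence $X\le\frac1K\sum_kx_k(v)+6\eta\mathbf 1$.

Approximate truthfulness also gives
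$$p_k(b_k)\ge p_k(v)+v\cdot\bigl(x_k(b_k)-x_k(v)\bigr)-\eta\alpha_k .$$
The all-zero option shows that $\min P\le\eta\alpha_1$. By (10) and (12), her payment is at least $\frac1K\sum_kp_k(v)-6m\eta$.

Finally, divide all allocations and payments by $1+6n\eta$. This makes the allocation feasible and preserves truthfulness. Each table collects at most $m$, so the total loss is at most $12nm\eta$. ∎

To prove the theorem, take $\eta:=\epsilon/(24nm)$. A $\delta_K$-truthful auction is $m\delta_k$-truthful for all $k\le K$. Lemmas 4 and 5 therefore give $\mathrm{OPT}_{\delta_K}(D)\le\mathrm{OPT}_0(D)+\epsilon/2$.

For each $k$, Seller rounds the samples by $\phi_{\delta_k}$ and chooses a $\delta_k$-table with the largest empirical revenue. Let $\nu_k$ and $\hat\nu_k$ be the true and empirical laws of the rounded profile. Her table falls short of the best $\delta_k$-table by at most $m\|\hat\nu_k-\nu_k\|_1$. By Lemma 4, the best table earns at least $\mathrm{OPT}_0(D)$.

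The grid has at most $(2/\delta_K)^{nm}$ points, so the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat\nu_k-\nu_k\|_1\le\sqrt{(2/\delta_K)^{nm}/N}.$$
Take $N:=\lceil36m^2\epsilon^{-2}(2/\delta_K)^{nm}\rceil$. By Markov's inequality, the average shortfall is at most $\epsilon/2$ with probability at least $2/3$. Seller then wins by merging her tables as in Lemma 5.

Since $\delta_K=\delta_1^{3^{K-1}}$, both $\ln\ln N$ and $\ln\ln(1/\delta_K)$ are $O(K)=O(n^2m^2\epsilon^{-2}\ln(2m))$. This proves Theorem 2.

## 5 Conclusion

The two theorems determine the number of exponentials but not the polynomial inside them. The number of items in our lower bound grows with $1/\epsilon$, so the dependence on $\epsilon$ for fixed $m$ also remains to be found.

The most interesting remaining case is that of independent items, where polynomially many samples suffice for approximate truthfulness [10]. It would also be useful to find conditions on the distributions under which the approximately truthful auctions produced by learning methods (see [6]) can be made exactly truthful at a moderate cost.
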